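\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sen}{\mathrm{sen}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\allowdisplaybreaks

\title{The Minimax Sample Complexity of Weakly Interacting\\ Networked Multi-Agent Reinforcement Learning}
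\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many samples are needed to learn an $\eps$-optimal policy for $n$ networked agents with entropy-regularized rewards, when the only assumption on the dynamics is the weak-interaction condition used by Zhang et al.\ to analyze Localized Policy Iteration. We show that on large networks every algorithm needs $\exp(\Omega(\eps^{-1/2}))$ samples, and $\exp(\Omega(\eps^{-1}))$ samples once the regularization weight falls below an explicit constant. Both exponents are sharp. If the agents start from independent states, then on every graph $\exp(\tilde O(\eps^{-1}))\log n$ samples suffice at any fixed positive weight, and $\exp(\tilde O(\eps^{-1/2}))\log n$ suffice above a second constant that is less than four times the first. Thus the usual exponential dependence on neighborhood size can be removed, a superpolynomial dependence on accuracy is the unavoidable price, and this price has a phase transition in the regularization weight. With correlated initial states, or without regularization, $\exp(\Omega(n))$ samples are necessary.
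\end{abstract}

\section{Introduction}

In networked multi-agent reinforcement learning (MARL), each of $n$ agents has its own state and action, and its next state depends on the states of its neighbors in a graph. The global state space is exponential in $n$, so learning requires structure. A widely used assumption is \emph{weak interaction}: the influences of all the neighbors on any one agent add up to a small constant \citep{qu2020average}.

Under this assumption, and with enough entropy regularization, \citet{zhang2023} showed that Localized Policy Iteration (LPI) approaches the best centralized policy. Up to logarithms, their sample complexity for accuracy $\eps$ is $f(\kappa)^2/(\eps^2\xi^2)$. Here $f(\kappa)$ is the size of the largest $\kappa$-hop neighborhood, $\xi$ is the least stationary probability of a state-action pattern on a $\beta$-hop neighborhood, and the radii $\kappa,\beta$ grow at least as a power of $1/\eps$. With binary states and actions, $1/\xi\ge 4^{f(\beta)}$. The bound is therefore exponential in $n$ on dense graphs, and superpolynomial in $1/\eps$ even on a long path.

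Some of this cost belongs to the algorithm, since on a graph of bounded degree one can estimate the local transition tables directly. However, the hypotheses of \citet{zhang2023} do not limit the degree. An agent may have many neighbors if most of them matter little, and one might hope that such a system is easy to learn. This leads to our first question:
\begin{center}
\textit{Does weak interaction alone allow a sample complexity polynomial in $n$ and $1/\eps$?}
\end{center}
A negative answer would leave a wide range of possibilities. Weak interaction might be of no statistical use on dense graphs, or it might make the graph irrelevant. It is also unclear whether regularization changes the statistical difficulty or only helps the analysis. So we also ask:
\begin{center}
\textit{What is the best sample complexity bound that makes no reference to the graph,\\ and how does it depend on the entropy regularization?}
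\end{center}

\subsection{Contributions}
Let $\gamma$ be the discount factor, $c<1/2$ the bound on the total influence on each agent, and $\tau>0$ the regularization weight. For rewards in $[0,1]$, put
\begin{equation}\label{eq:thresholds}
\tau_-=\frac{\gamma^2c^3}{4},\qquad \tau_+=\frac{\gamma^2c^3}{2(1-\gamma c)}<4\tau_- .
\end{equation}

\begin{itemize}[leftmargin=*]
\item \textbf{Superpolynomial Lower Bounds.} Every algorithm needs $\exp(\Omega(\min\{n,\eps^{-1/2}\}))$ samples, however large the fixed weight $\tau$ is (Theorem~\ref{thm:lower}). This covers the parameter range of \citet{zhang2023} and answers the first question negatively. For $\tau<\tau_-$ the bound rises to $\exp(\Omega(\min\{n,\eps^{-1}\}))$.
\item \textbf{Matching Upper Bounds on Every Graph.} With independent initial states, for example a fixed start state, $\exp(\tilde O(\eps^{-1}))\log n$ samples suffice for every $\tau>0$, and $\exp(\tilde O(\eps^{-1/2}))\log n$ suffice for $\tau>\tau_+$ (Theorem~\ref{thm:upper}). No bound on degrees, no symmetry among agents and no exploration assumption is needed. To our knowledge these are the first bounds for this model that are not exponential in the neighborhood size.
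\item \textbf{Necessity of the Remaining Assumptions.} If the initial states may be correlated, or if $\tau=O(1/n)$, then constant accuracy already takes $\exp(\Omega(n))$ samples (Theorem~\ref{thm:variants}).
\end{itemize}

The hard instances are simple: $k$ links of strength $c/k$ can carry an arbitrary table with $2^k$ entries, at amplitude $c/k$. Most of our work goes into showing that nothing harder exists. The main tool is a \emph{repair coupling} (Lemma~\ref{lem:repair}). Two trajectories whose transitions differ by $\delta$ can be kept $\tilde O(\delta)$-close, with very high probability, by overwriting only logarithmically many coordinates of one of them. We use it to build one small dictionary that approximates all weakly interacting transition kernels along their own trajectories (Proposition~\ref{prop:dictionary}).

The upper bounds are statistical. Their purpose is to show that the lower bounds cannot be raised, and the algorithm behind them is centralized and computationally inefficient. For $\tau\in[\tau_-,\tau_+]$ we do not determine the exponent.

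\subsection{Related Literature}

Scalable learning in networked systems was developed by \citet{qu2022scalable,qu2020average} and \citet{lin2021}, and \citet{zhang2023} added global guarantees. Later work has mostly sharpened the \emph{locality} of the problem. \citet{faizal2026} prove that the optimality gap of local policies decays exponentially under a Dobrushin-type condition, and \citet{chakraborty2026} give policy-dependent conditions for the decay of value functions. A smaller radius does not help when one hop already reaches many agents. \citet{zhang2026} replace local tables by linear critics, which leaves a feature approximation error in the guarantee. Their impossibility examples concern stationary points of decentralized gradient methods, whereas our lower bounds apply to all algorithms.

For factored Markov decision processes (MDPs), the known upper bounds are exponential in the number of parents of a factor \citep{kearns1999,osband2014,tian2020}, which is unavoidable for unrestricted transition tables. \citet{lu2024} discard weak dependencies and pay a worst-case bias for doing so. That bias need not be small when many weak links add up to a constant. Mean-field and graphon methods handle dense networks by assuming that agents interact through aggregate statistics \citep{yang2018,anand2024,anand2026}. Our kernels can be arbitrary functions of the neighbors' states, subject only to the influence bound. \citet{huang2024} prove an exponential lower bound for mean-field control that is similar in spirit to Theorem~\ref{thm:variants}(b). Its exponent comes from the size of the local state and action spaces, which are binary here. Regularization is known to make the loss quadratic in the estimation error for a single agent; see \citet{liu2026} for sharp rates. Our phase transition reflects the failure of this effect for product policies at small $\tau$.

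Our proofs borrow several ideas. The lower bounds use Assouad's method and the Varshamov--Gilbert construction \citep[see][]{tsybakov2009}. The step from noise stability to low-degree approximation is due to \citet{klivans2004}, following \citet{linial1993}, and was extended to general product spaces by \citet{blais2010}. \citet{austin2016} approximates Lipschitz functions on product spaces by functions of few coordinates. Recent work carries low-degree learning to graphical models, in part by analyzing the random seeds of a sampler, as we also do \citep{chandrasekaran2026,feng2026}. It relies on conditions such as bounded degree or a pinned Poincar\'e inequality, which we do not assume. We also use correlated sampling \citep{kleinberg2002,holenstein2007} and a selection test in the style of \citet{yatracos1985}.

\section{Model \& Preliminaries}

We use the model of \citet{zhang2023}, and cite their results by the numbering of the arXiv version.

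\subsection{Weakly Interacting Networked MDPs}

Agent $i\in[n]$ has a state $s_i\in\cS_i$ and an action $a_i\in\cA_i$, both from finite sets. Write $z_i=(s_i,a_i)$, $z=(z_1,\dots,z_n)$ and $\cA=\prod_i\cA_i$. Given $z$, the next states are independent with laws $P_i(\cdot\,|\,z)$, where $P_i$ depends only on $z_i$ and the states of the neighbors of $i$. The stage reward is $r(z)=\frac1n\sum_i r_i(z_i)$ with $r_i\in[0,1]$, and the initial state has law $\rho$.

Let $f$ be a function on a product set whose values are real numbers or probability distributions. Distances $d$ between values are absolute differences in the first case and total variation distances in the second. The \emph{sensitivity} $\partial_jf$ is the largest distance between the values of $f$ at two points that differ only in coordinate $j$, and $\sen(f)=\sum_j\partial_jf$. Changing one coordinate at a time, and coupling each coordinate optimally, gives
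\begin{equation}\label{eq:sens}
d(f(x),f(y))\le\sum_{j:\,x_j\ne y_j}\partial_jf,\qquad
d(\E_\mu f,\E_\nu f)\le\sum_j\partial_jf\;\TV(\mu_j,\nu_j)
\end{equation}
for all points $x,y$ and all product measures $\mu,\nu$. Treating $z_j$ as one coordinate, the interaction matrix of \citet{qu2020average} and \citet{zhang2023} is $C_{ij}=\partial_jP_i$.

\begin{definition}[Weakly interacting models]
For $c\in(0,1/2)$ and $q\ge4$, let $\cM_n$ be the class of $n$-agent models, on any graph, such that $\rho$ is a product distribution and every agent $i$ has $|\cS_i||\cA_i|\le q$ and $\sum_jC_{ij}\le c$.
\end{definition}

\subsection{Value Function and $Q$-Function}

A policy has the form $\zeta(a|s)=\prod_i\zeta_i(a_i|s)$, where each factor may depend on the global state. With $\Ent$ denoting Shannon entropy, its objective is
\[
J(\zeta)=\sum_{t\ge0}\gamma^t\,\E_\zeta\big[r(z(t))+\tau\,\Ent(\zeta(\cdot|s(t)))\big],\qquad s(0)\sim\rho,
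\]
and $J^*=\max_\zeta J(\zeta)$. As in \citet{zhang2023}, rewards are averaged over agents while entropies are summed. The optimal value function $V$ and $Q$-function $Q$ are the unique solution of
\[
Q=r+\gamma PV,\qquad V(s)=\max_{\pi}F(s,\pi),\qquad F(s,\pi)=\E_{a\sim\pi}Q(s,a)+\tau\,\Ent(\pi).
\]
Here $\pi$ ranges over product distributions on $\cA$, and $PV(z)$ is the expectation of $V$ at the next state. A \emph{greedy} policy attains the maximum at every state, and it is optimal \citep[Proposition 1]{zhang2023}. Telescoping $\gamma^tV(s(t))$ shows that every policy satisfies
\begin{equation}\label{eq:pdl}
J^*-J(\zeta)=\sum_{t\ge0}\gamma^t\,\E_\zeta\big[V(s(t))-F\big(s(t),\zeta(\cdot|s(t))\big)\big].
\end{equation}

\subsection{Minimax Sample Complexity}

A learner knows $\gamma,\tau,c$ and the local state and action sets. With each \emph{sample} it either restarts from $\rho$ and observes the new state, or chooses a joint action and observes the local rewards and the next state. It may be adaptive and randomized, and it finally outputs a policy $\hat\zeta$.

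\begin{definition}
$N^*(n,\eps)$ is the least $N$ for which some learner using $N$ samples has $\E[J^*-J(\hat\zeta)]\le\eps$ on every model in $\cM_n$.
\end{definition}

Unless we say otherwise, $\gamma\in(0,1)$, $c$, $q$ and $\tau>0$ are fixed, and implied constants depend only on them. The symbols $\tilde O$ and $\tilde\Theta$ hide a fixed power of $\log(1/\eps)$. They never hide a dependence on $n$.

\section{Lower Bounds}\label{sec:lower}

Our first main result rules out polynomial sample complexity.

\begin{theorem}\label{thm:lower}
There are constants $\eps_0,n_0>0$ such that the following hold for all $\eps\le\eps_0$ and $n\ge n_0$.
\begin{enumerate}[label=(\alph*)]
\item $\log N^*(n,\eps)=\Omega(\min\{n,\eps^{-1/2}\})$.
\item If $\tau<\tau_-$, then $\log N^*(n,\eps)=\Omega(\min\{n,\eps^{-1}\})$.
\item $N^*(n,\eps)=\Omega(\log n)$.
\end{enumerate}
\end{theorem}

All lower bounds in this paper hold even if the learner knows the graph, the rewards and $\rho$, and may query a transition from any state-action pair it likes. The instances have binary states and actions, and all their local transition probabilities are at least $1/4$. Every policy therefore induces an irreducible and aperiodic chain. So for $\gamma<0.8$ and large $\tau$, the instances for part (a) meet all the conditions that \citet[Theorem 2 and Corollary 3]{zhang2023} place on the model. The graph is complete, so nothing is lost by using $1$-hop policies.

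The difference between (a) and (b) comes from coordination. A lone regularized agent that overlooks a signal of size $h$ loses about $h^2$. When $\tau<\tau_-$, two agents can have two equally good ways to coordinate. A signal of size $h$ then decides which is better, and overlooking it costs about $h$.

The next theorem examines three variations of the model class.

\begin{theorem}\label{thm:variants}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \textbf{Correlated initial states.} If $\rho$ need not be a product distribution, then for some constant $\eps_0>0$ and all large $n$, accuracy $\eps_0$ requires $\exp(\Omega(n))$ samples. The same number is required in $\cM_n$ for the stronger goal $\E\|V-V^{\hat\zeta}\|_\infty\le\eps_0$, where $V^{\hat\zeta}$ is the value function of $\hat\zeta$.
\item \textbf{Vanishing regularization.} There are $\eps_0,k_0>0$ depending only on $\gamma$ and $c$ such that $\log N^*(n,\eps_0)\ge k_0\min\{n,1/\tau\}$ for all $n$ and $\tau\ge0$ with $\min\{n,1/\tau\}\ge1/k_0$.
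\item \textbf{Uniformly weak links.} For small $\eps$ there is $n=\Theta(\eps^{-1/3})$ such that accuracy $\eps$ requires $2^{n-1}$ samples, even on the models in $\cM_n$ with $C_{ij}\le c/n$ for all $i,j$.
\end{enumerate}
\end{theorem}

The guarantee for LPI allows any $\rho$. Part (a) shows that, at this level of generality, an exponential dependence on the number of neighbors cannot be removed. Part (b) includes the case $\tau=\lambda/n$, in which entropies are averaged like rewards, and gives an $\exp(\Omega(n))$ bound for every fixed $\lambda$. Part (c) concerns the form of the interaction condition. \citet{zhang2023} state it for the rows of $C$, as we do, but the proof of their Lemma 9 also uses it for the columns. The sample complexity remains superpolynomial when both are imposed.

\section{A Matching Algorithm}\label{sec:upper}

\subsection{A Dictionary of Transition Rules}

We view an episode of length $H$ as a Bayesian network.

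\begin{definition}[Rules and nets]
Consider finitely many nodes, each with a time in $\{0,\dots,H\}$ and an alphabet of at most $q$ symbols. A \emph{rule} at a node $v$ maps the values of the nodes at strictly earlier times to a distribution on the alphabet of $v$. A rule $f$ is \emph{weak} if $\sen(f)\le c$. A \emph{net} $p=(p_v)$ has one rule at each node, and it is weak if all its rules are. Its law is $\mu_p(x)=\prod_vp_v(x_v|x)$. For two rules $f,g$ at the same node, put
\[
\err_p(f,g;\delta)=\mu_p\big\{x:\TV(f(\cdot|x),g(\cdot|x))>\delta\big\}.
\]
\end{definition}

Under uniformly random actions, a model $M\in\cM_n$ defines a weak net $p^M$ on $[n]\times\{0,\dots,H\}$. Node $(i,t)$ has the value $z_i(t)$. Its rule draws $a_i(t)$ uniformly and draws $s_i(t)$ from $P_i(\cdot|z(t-1))$, or from $\rho_i$ if $t=0$. This is where we use the independence of the initial states.

Let $\Lambda_0$ be a sufficiently large constant that depends only on $c$ and $q$. We call $(\Lambda,\delta)$ \emph{admissible} if $\Lambda\ge\max\{H,\Lambda_0\}$ and $e^{-\Lambda}\le\delta\le1/\Lambda_0$. Increasing $\Lambda$ preserves admissibility. In the end $\Lambda$ will be of order $\log(1/\eps)$, and we make no attempt to optimize its powers.

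\begin{proposition}\label{prop:dictionary}
Let $(\Lambda,\delta)$ be admissible. For each $v\in[n]\times\{0,\dots,H\}$ there is a set $\cG_v$ of weak rules at $v$, with
\[
\log|\cG_v|\le\exp(\Lambda^{21}/\delta)\log(n+1),
\]
such that for every weak net $p$ some $g\in\cG_v$ satisfies $\err_p(p_v,g;\Lambda^{11}\delta)\le2e^{-\Lambda}$.
\end{proposition}

The proof is in Appendix~\ref{app:dictionary}. The dictionary $\cG_v$ is chosen before $p$, although the error is measured under the law of $p$. Its rules may look at all earlier times, even when $p$ is Markov.

\subsection{Algorithm Design and Sample Complexity}

Fix an admissible pair $(\Lambda,\delta)$, and let $\cG_v$ be the dictionaries for $(\Lambda^4,\delta)$. For $M\in\cM_n$, let $\bar p^M$ be the weak net obtained by mixing each rule of $p^M$ with the uniform distribution, which gets weight $\delta$. Applying Proposition~\ref{prop:dictionary} to $\bar p^M$, we fix a \emph{sketch} $g^M=(g^M_v)$ with $g_v^M\in\cG_v$ and
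\begin{equation}\label{eq:sketch}
\err_{\bar p^M}\big(f,g^M_v;2\Lambda^{44}\delta\big)\le2e^{-\Lambda^4}\qquad\text{for both }f=\bar p^M_v\text{ and }f=p^M_v .
\end{equation}
Put $\delta_1=\Lambda^{47}\delta$ and $\eta=e^{-6\Lambda}$. For an episode $Z$, rules $g,g'\in\cG_v$ and a symbol $x$, define
\begin{equation}\label{eq:test}
\Xi_{v,g,g',x}(Z)=\one\{g(x|Z)-g'(x|Z)>3\delta_1\}\,\big(g(x|Z)-\one\{Z_v=x\}-\delta_1\big).
\end{equation}
The class $\cM_n$ is too rich to be fitted to the data directly, so Algorithm~\ref{alg} tests the sketches instead. Its output is a stationary Markov product policy.

\begin{algorithm}[ht]
\caption{Model Selection by Sketches}\label{alg}
\begin{algorithmic}[1]
\STATE Collect $N_0=\lceil\exp(\Lambda^{85}/\delta)\log(n+1)\rceil$ episodes $Z=(z(0),\dots,z(H))$ with uniform actions.
\STATE Accept $g\in\cG_v$ if the empirical mean of $\Xi_{v,g,g',x}$ is at most $2\eta$ for all $g'\in\cG_v$ and all $x$.
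\STATE Choose $\hat M\in\cM_n$ that reproduces the observed rewards and has $g_v^{\hat M}$ accepted for every $v$. If there is none, choose any $\hat M\in\cM_n$. (Only models with the given state and action sets are considered.)
\STATE Output a greedy policy $\hat\zeta$ of $\hat M$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For all $n\ge2$ and all $\eps$ below a constant, Algorithm~\ref{alg} with suitable $H,\Lambda,\delta$ shows that
\[
N^*(n,\eps)\le\exp\big(\tilde O(\eps^{-1})\big)\log n,\qquad\text{and}\qquad
N^*(n,\eps)\le\exp\big(\tilde O(\eps^{-1/2})\big)\log n\quad\text{if }\tau>\tau_+ .
\]
\end{theorem}

Together with Theorem~\ref{thm:lower}, this determines the minimax rate on both sides of the transition.

\begin{corollary}
For all small $\eps$ and all $n\ge1/\eps$,
\[
\log N^*(n,\eps)=\Theta(\log\log n)+
\begin{cases}\tilde\Theta(\eps^{-1/2})&\text{if }\tau>\tau_+,\\ \tilde\Theta(\eps^{-1})&\text{if }0<\tau<\tau_-.\end{cases}
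\]
\end{corollary}

For rewards bounded by $1$, the convergence theorem for LPI requires $\tau\ge40e$, while $\tau_+<1/8$. Its whole parameter range therefore falls in the first case.

\section{Proofs of the Main Results}

\subsection{Key Idea: A Table Hidden in Weak Links}\label{sec:key}

In all our instances the graph is complete, states and actions lie in $\{\pm1\}$, and $\rho$ is uniform unless stated otherwise. We describe $P_i$ by the mean $m_i(z)$ of the next state, so that $C_{ij}=\frac12\partial_jm_i$.

The basic instance has $k$ \emph{sensors} with joint state $x\in\{\pm1\}^k$, two \emph{controllers} with states $y_1,y_2$ and actions $a_1,a_2$, and $n-k-2$ \emph{followers}. A follower earns $(1+s_i)/2$ and the other agents earn nothing. Let $\phi=(n-k-2)/n$; we always take $\phi\ge1/2$. For $0<\alpha\le\sigma\le c$ and a table $\theta:\{\pm1\}^k\to[-1,1]$, the means are
\[
\text{sensors: }0,\qquad y_1:\ ca_1,\qquad y_2:\ (c-\sigma)a_2+\alpha\theta(x),\qquad\text{followers: }\tfrac c2\,y_1y_2 .
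\]
All means lie in $[-c,c]$. The row sums of $C$ are $0$, $c$, $c-\sigma+\frac\alpha2\sen(\theta)$ and $c$, respectively. The instance is thus weakly interacting if $\alpha\,\sen(\theta)\le2\sigma$.

The expected rewards at times $0$ and $1$ do not depend on the policy. Given $z(t)$, the expected reward at time $t+2$ is $\frac\phi2+\frac{\phi c^2}{4}a_1((c-\sigma)a_2+\alpha\theta(x))$. Hence, up to a term that does not depend on $\zeta$,
\begin{equation}\label{eq:reduced}
J(\zeta)=\sum_{t\ge0}\gamma^t\,\E_\zeta\big[b\,a_1(t)a_2(t)+h\,\theta(x(t))\,a_1(t)+\tau\,\Ent(\zeta(\cdot|s(t)))\big],
\end{equation}
where $b=\gamma^2\phi c^2(c-\sigma)/4$ and $h=\gamma^2\phi c^2\alpha/4$. Write $\Ent(u)$ for the entropy of a sign with mean $u$, and set
\[
\Psi(h')=\max_{u_1,u_2\in[-1,1]}\big\{bu_1u_2+h'u_1+\tau\Ent(u_1)+\tau\Ent(u_2)\big\},\qquad\Gamma=\Psi(h)-\Psi(0).
\]
The function $\Psi$ is even and convex, so $\Gamma\ge0$. This quantity is the value of knowing one entry of the table.

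The law of $x(t)$ does not depend on the policy. An optimal policy therefore maximizes each term of \eqref{eq:reduced} state by state, and obtains $\Psi(h\theta(x))+\tau(n-2)\log2$. Let $u(s)$ be the mean of $a_1$ under $\zeta(\cdot|s)$. At the same state, $\zeta$ obtains at most $\Psi(0)+h\theta(x)u(s)+\tau(n-2)\log2$. If $|\theta(x)|=1$ on the support of $\rho$, keeping only the loss at $t=0$ gives
\begin{equation}\label{eq:loss}
J^*-J(\zeta)\ge\E_{s\sim\rho}\big(\Gamma-h\,\theta(x)u(s)\big)_+ .
\end{equation}

\begin{lemma}\label{lem:table}
Let $x$ be uniform on a set $\cX$ under $\rho$. Suppose that $\theta$ is specified by signs $(\theta_w)_{w\in\cX}$, that $\theta(w)=\theta_w$ on $\cX$, and that for each fixed $x$ the value $\theta(x)$ depends on at most one sign. Then any learner with $N\le|\cX|/2$ queries has $\E[J^*-J(\hat\zeta)]\ge\Gamma/2$ for some choice of the signs.
\end{lemma}
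\begin{proof}
Draw the signs independently and uniformly, and reveal with each query the sign on which it depends. Conditionally on everything the learner has seen, the unrevealed signs are still uniform, and they make up at least half of $\cX$. At such a point $x$, the product $\theta(x)u(s)$ has conditional mean zero. Now apply \eqref{eq:loss}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: Minimax Lower Bounds}

\textbf{Part (a).} Take $\cX=\{\pm1\}^k$, $\sigma=c$ and $\alpha=\sigma/k$. Every sign table has $\sen(\theta)\le2k$, so the instance lies in $\cM_n$. Here $b=0$, and $\Gamma=\tau\log\cosh(h/\tau)=\Omega(k^{-2})$. Let $k=\lfloor k_0\min\{n,\eps^{-1/2}\}\rfloor$ for a small constant $k_0$. Then $\Gamma/2>\eps$, and Lemma~\ref{lem:table} gives $N^*>2^{k-1}$.

\textbf{Part (b).} Since $\tau<\gamma^2c^3/4$, there are constants $\sigma>0$, $\phi_0<1$ and $b_0>\tau$ such that $b\ge b_0$ whenever $\phi\ge\phi_0$. Again take $\cX=\{\pm1\}^k$ and $\alpha=\sigma/k$. Because $u_1u_2\le(u_1^2+u_2^2)/2$, the maximum $\Psi(0)$ is attained at $u_1=u_2=u^*$, where $u^*\ge0$ maximizes $bu^2/2+\tau\Ent(u)$. Now $\Ent(u)=\log2-u^2/2-O(u^4)$ and $b_0>\tau$. So this last maximum exceeds $\tau\log2$ by a positive constant, which forces $u^*=\Omega(1)$. Using $(u^*,u^*)$ in the definition of $\Psi(h)$ gives
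\[
\Gamma\ge hu^*=\Omega(1/k).
\]
Let $k=\lfloor k_0\min\{n,\eps^{-1}\}\rfloor$, with $k_0$ small enough that $\phi\ge\phi_0$ and $\Gamma/2>\eps$. Lemma~\ref{lem:table} again gives $N^*>2^{k-1}$.

\textbf{Part (c).} Take $k=\lfloor n/2\rfloor-2$, $\alpha=\sigma=c$ and $\theta(x)=x_j$, with $j$ uniform in $[k]$. Then $\sen(\theta)=2$, $h\le1$ and $\Gamma=\Omega(1)$. Fix the randomness of the learner and of the transitions. Each answer then depends on $j$ through a single bit, so the learner's function $u$ has at most $2^N$ possibilities as $j$ varies. Each possibility satisfies $\sum_l(\E_\rho[x_lu(s)])^2\le1$ by Bessel's inequality. By Cauchy--Schwarz, the average over $j$ of $\E_\rho[x_ju(s)]$ is at most $(2^N/k)^{1/2}$. By \eqref{eq:loss}, accuracy $\Gamma/2$ requires $2^N\ge k\Gamma^2/4$. \qed

\subsection{Proof of Theorem~\ref{thm:variants}: Variations of the Model Class}

\textbf{Part (a).} Let $k=\lfloor n/2\rfloor-2$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the cube. A greedy choice therefore gives a set $\cX$ of at least $e^{k/8}$ points at pairwise Hamming distance $d_{\rm H}\ge k/4$. Let $x$ be uniform on $\cX$ under $\rho$, and put
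\[
\theta(x)=\sum_{w\in\cX}\theta_w\big(1-8d_{\rm H}(x,w)/k\big)_+ .
\]
The summands have disjoint supports. Flipping one bit changes at most two of them, each by at most $8/k$, so $\sen(\theta)\le16$. We may thus take $\sigma=c$ and $\alpha=c/8$, which gives $\Gamma=\Omega(1)$. Lemma~\ref{lem:table} proves the first claim. For the second, a bound on $\|V-V^{\hat\zeta}\|_\infty$ implies the same bound on the loss under this $\rho$, and a learner with arbitrary queries can simulate episodes from the uniform initial distribution.

\textbf{Part (b).} Let $k=\lfloor\min\{n/2,\gamma^2c^2/(16\tau)\}\rfloor$. We use $k$ controllers, with joint state $y$ and means $ca_j$, and a fraction $\phi=1-k/n$ of followers, rewarded as before. For a hidden uniform $w\in\{\pm1\}^k$, each follower has mean $c\,\theta_w(y)$, where $\theta_w(y)=(\langle w,y\rangle/k-c/2)_+$. All row sums of $C$ are at most $c$. With $J_0=(\phi/2+\tau n\log2)/(1-\gamma)$,
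\[
J(\zeta)=J_0+\sum_{t\ge0}\gamma^t\,\E_\zeta\Big[\tfrac{\gamma\phi c}{2}\theta_w(y(t))-\tau\big(n\log2-\Ent(\zeta(\cdot|s(t)))\big)\Big].
\]
If the controllers always play $w$ and the followers play uniformly, then $\E\theta_w(y(t))\ge c/2$ for $t\ge1$. Hence
\[
J^*-J_0\ge\frac{\gamma^2c^2/8-\tau k\log2}{1-\gamma}\ge\frac{\gamma^2c^2}{16}.
\]
Run the learner, and then its output policy, both in this model and in the null model where $\theta_w$ is replaced by $0$, using shared randomness. The two runs agree up to the first queried or visited state with $\theta_w(y)>0$. The null run is independent of $w$, and each fixed $y$ has $\PP_w(\theta_w(y)>0)\le e^{-c^2k/8}$. So the output policy has $\E\theta_w(y(t))\le(N+t+1)e^{-c^2k/8}$, and
\[
\E J(\hat\zeta)\le J_0+\frac{(N+1)e^{-c^2k/8}}{(1-\gamma)^2}.
\]
Accuracy $\eps_0=\gamma^2c^2/32$ therefore requires $N+1\ge\eps_0(1-\gamma)^2e^{c^2k/8}$.

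\textbf{Part (c).} Give every agent the reward $(1+s_i)/2$ and the mean $\frac cn\theta(s)a_i$, for a random sign table $\theta$ on $\{\pm1\}^n$. Then $C_{ij}\le c/n$. Up to a constant,
\[
J(\zeta)=\sum_{t\ge0}\gamma^t\,\E_\zeta\sum_i\big[h\,\theta(s(t))a_i(t)+\tau\Ent(\zeta_i(\cdot|s(t)))\big],\qquad h=\frac{\gamma c}{2n^2}.
\]
The maximum of the expected inner sum is the same at every state, so an optimal policy again maximizes state by state. As in Lemma~\ref{lem:table}, a learner with at most $2^{n-1}$ queries loses at least $\frac12n\tau\log\cosh(h/\tau)=\Omega(n^{-3})$ in expectation. This exceeds $\eps$ when $n$ is a small constant times $\eps^{-1/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}: Analysis of Algorithm~\ref{alg}}

We use two lemmas, both proved in Appendix~\ref{app:support}. The first says that the selected model is accurate on nearly all uniformly random episodes. Hats denote quantities of $\hat M$.

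\begin{lemma}\label{lem:estimation}
Let $M\in\cM_n$ be the true model, let $p=p^M$, and suppose $\delta_1\le1$. With probability at least $1-2e^{-\Lambda}$, for all nodes $v$, agents $i$ and times $t<H$,
\[
\err_p\big(p_v,p_v^{\hat M};\Lambda^{50}\delta\big)\le2e^{-\Lambda},\qquad\mu_p\big\{r_i(z_i(t))\ne\hat r_i(z_i(t))\big\}\le e^{-\Lambda}.
\]
\end{lemma}

The second describes the optimal solution of any weakly interacting model.

\begin{lemma}\label{lem:structure}
Let $B=1/(1-\gamma c)<2$ and $R=e^{B/\tau}$. For every model in $\cM_n$, greedy policy $\zeta$ and state $s$:
\begin{enumerate}[label=(\alph*)]
\item $\sen(V)\le\sen(Q)\le B$;
\item $\zeta(a|s)\le R/|\cA|$ for all $a$;
\item $V(s)-F(s,\pi)\ge(\tau-\tau_+)\,\KL(\pi\,\|\,\zeta(\cdot|s))$ for every product distribution $\pi$.
\end{enumerate}
\end{lemma}

Set
\[
H=\Big\lceil\frac{3\log(1/\eps)}{\log(1/\gamma)}\Big\rceil,\qquad\Lambda=H\Big(1+\frac B\tau\Big)+3\log\frac1\eps,\qquad\delta=\frac{\eps^\nu}{\Lambda^{51}},
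\]
where $\nu=1/2$ if $\tau>\tau_+$ and $\nu=1$ otherwise. For small $\eps$, the pair $(\Lambda,\delta)$ is admissible and $\delta_1\le1$. The algorithm uses $(H+1)N_0$ samples, where $N_0=\lceil\exp(\Lambda^{136}\eps^{-\nu})\log(n+1)\rceil$, which is of the claimed order. It remains to bound the loss. Let $\zeta^*$ be a greedy policy of $M$, and assume for now that the event of Lemma~\ref{lem:estimation} holds.

\textbf{Error of the $Q$-function.} Let $\Delta=|Q-\hat Q|$ and
\[
e(z)=\frac1n\sum_i\one\{r_i(z_i)\ne\hat r_i(z_i)\}+\sum_i\partial_i\hat V\;\TV\big(P_i(\cdot|z),\hat P_i(\cdot|z)\big)\le3 .
\]
By \eqref{eq:sens}, $\Delta\le e+\gamma P|V-\hat V|$. Also $V-\hat V\le\E_{a\sim\zeta^*}\Delta$ and $\hat V-V\le\E_{a\sim\hat\zeta}\Delta$ at every state. Let $\zeta^\circ(\cdot|s)$ be whichever of $\zeta^*(\cdot|s)$ and $\hat\zeta(\cdot|s)$ gives $\Delta$ the larger mean. Iterating, we get
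\[
\Delta(z)\le\sum_{k\ge0}\gamma^k\,\E_{\zeta^\circ}[e(z(k))\mid z(0)=z].
\]
Let $\|\Delta\|_s^2$ be the mean of $\Delta(s,a)^2$ over uniform $a$. By Jensen's inequality,
\[
\mathcal E:=\sum_{t\ge0}\gamma^t\,\E_{\hat\zeta}\|\Delta\|^2_{s(t)}\le\frac1{1-\gamma}\sum_{t,k\ge0}\gamma^{t+k}\,\E\big[e(z(t+k))^2\big].
\]
In the term $(t,k)$, the true model is run from $\rho$ with $\hat\zeta$ before time $t$, a uniform action at time $t$, and $\zeta^\circ$ afterwards. If $t+k<H$, this trajectory has density at most $R^H$ with respect to $\mu_p$, by Lemma~\ref{lem:structure}(b). The weights in $e$ sum to at most $3$, so Cauchy--Schwarz and Lemma~\ref{lem:estimation} give $\E[e^2]=O((\Lambda^{50}\delta)^2+R^He^{-\Lambda})$. The terms with $t+k\ge H$ contribute $O(H\gamma^H)$. Both $R^He^{-\Lambda}$ and $\gamma^H$ are at most $\eps^3$. Hence, uniformly in $n$ and $M$,
\begin{equation}\label{eq:E}
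\mathcal E=O(\eps^{2\nu}/\Lambda^2+H\eps^3)=o(\eps^{2\nu}).
\end{equation}

\textbf{Loss of the policy.} Let $\gap(s)=V(s)-F(s,\hat\zeta(\cdot|s))\ge0$. Since $\hat\zeta$ is greedy for $\hat Q$,
\begin{equation}\label{eq:gap}
\gap(s)\le\sum_a\big(\zeta^*(a|s)-\hat\zeta(a|s)\big)\big(Q(s,a)-\hat Q(s,a)\big).
\end{equation}
We drop $s$ from the two policies. Cauchy--Schwarz and Lemma~\ref{lem:structure}(b) give
\[
\gap(s)^2\le\|\Delta\|_s^2\,|\cA|\sum_a(\zeta^*(a)-\hat\zeta(a))^2\le4R\,\|\Delta\|_s^2\sum_a\Big(\sqrt{\zeta^*(a)}-\sqrt{\hat\zeta(a)}\Big)^2 .
\]
The last sum is at most $\min\{2,\KL(\hat\zeta\|\zeta^*)\}$. The first of these bounds gives $\gap(s)=O(\|\Delta\|_s)$, so $J^*-J(\hat\zeta)=O(\sqrt{\mathcal E})$ by \eqref{eq:pdl}. If $\tau>\tau_+$, the second bound and Lemma~\ref{lem:structure}(c) give $\gap(s)\le4R\|\Delta\|_s^2/(\tau-\tau_+)$, so $J^*-J(\hat\zeta)=O(\mathcal E)$. In either case \eqref{eq:E} shows that the loss is $o(\eps)$.

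The event of Lemma~\ref{lem:estimation} fails with probability at most $2\eps^3$. Even then, \eqref{eq:gap} and Lemma~\ref{lem:structure}(a) give $\gap\le2B$, so the loss is $O(1)$. The expected loss is therefore at most $\eps$ for small $\eps$. \qed

\section{Conclusion and Future Work}

We determined how far the sample complexity of LPI can be improved if one assumes only weak interaction. For arbitrary initial distributions, an exponential dependence on the number of neighbors is necessary. For independent initial states it can be removed, and the optimal dependence on accuracy is then $\exp(\tilde\Theta(\eps^{-1/2}))$ under strong regularization and $\exp(\tilde\Theta(\eps^{-1}))$ under weak regularization.

Several questions remain open. We do not know where in $[\tau_-,\tau_+]$ the exponent changes, or whether the large logarithmic factors in the upper bounds can be removed. When the columns of $C$ are also bounded and $\tau>\tau_+$, our results leave the worst-case exponent between $1/3$ and $1/2$. Finally, it would be useful to know how closely a decentralized or computationally efficient algorithm can approach these rates.

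\appendix

\section{The Repair Coupling}\label{app:repair}

In Appendices~\ref{app:repair} and~\ref{app:dictionary}, implied constants depend only on $c$ and $q$, and $\Lambda_0$ is large compared with them. Nodes are ordered linearly, in a way that respects time. Put $c_1=\sqrt{2c}<1$ and $B_0=1/(1-c_1)$.

A first-moment coupling shows that a perturbation of size $\delta$ changes the value of a weak rule by $O(\delta)$ on average. It gives no such bound with high probability, because one influential node may flip. We will force the two trajectories to agree on all influential nodes. The next lemma controls both the number of these repairs and the effect of the remaining disagreements.

\begin{lemma}\label{lem:repair}
There is a constant $K_0$ with the following property. Let $g$ be a weak net, let $\delta>0$, and let $w_u\ge0$ satisfy $\sum_uw_u\le1$. Then there are weights $\omega_u\in[0,1]$, with \emph{heavy set} $T=\{u:\omega_u=1\}$, such that:
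\begin{enumerate}[label=(\alph*)]
\item $|T|\le\sum_u\omega_u\le B_0/\delta$, and $w_u\le\delta\omega_u$ for $u\notin T$.
\item Let $D_v\in\{0,1\}$ be adapted to a filtration, let $e_v\ge0$ be predictable, and suppose that
\begin{equation}\label{eq:drift}
\E[D_v\mid\text{past}]\le e_v+2\sum_{u\notin T}\partial_ug_v\,D_u .
\end{equation}
Then for every $\ell>0$, with probability at least $1-e^{-\ell}$, for all $v$ simultaneously,
\[
S_v:=\sum_{u\le v}\omega_uD_u\le K_0\Big(\ell+\sum_{u\le v}\omega_ue_u\Big).
\]
\end{enumerate}
In particular, if $\sum_u\omega_uD_u\le m$, then $\sum_{u\in T}D_u\le m$ and $\sum_{u\notin T}w_uD_u\le m\delta$.
\end{lemma}

\begin{proof}
Define $b_u=w_u+\frac2{c_1}\sum_vb_v\,\partial_ug_v$ by backward recursion, and let $\omega_u=\min\{1,b_u/\delta\}$. Summing over $u$ gives $\sum b_u\le1+c_1\sum b_u$, so $\sum b_u\le B_0$. This proves (a). For $u\notin T$ we also have
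\begin{equation}\label{eq:subcritical}
2\sum_v\omega_v\,\partial_ug_v\le c_1b_u/\delta=c_1\omega_u .
\end{equation}
Fix $\lambda\in(0,1]$ with $\lambda>c_1(e^\lambda-1)$, and write $\pi_u=\E[D_u\mid\text{past}]$. By convexity, $e^{\lambda\omega_u}-1\le(e^\lambda-1)\omega_u$. Hence $\exp(\lambda S_v-(e^\lambda-1)\sum_{u\le v}\omega_u\pi_u)$ is a nonnegative supermartingale started at $1$. By the maximal inequality, it stays below $e^\ell$ with probability at least $1-e^{-\ell}$. On that event, \eqref{eq:drift} and \eqref{eq:subcritical} give
\[
\lambda S_v\le\ell+(e^\lambda-1)\Big(\sum_{u\le v}\omega_ue_u+c_1S_v\Big).
\]
This proves (b) with $K_0=2/(\lambda-c_1(e^\lambda-1))$.
\end{proof}

Our first application moves a high-probability statement from one net to another. The two laws may be almost mutually singular, since the number of nodes is unrestricted.

\begin{lemma}[Transfer]\label{lem:transfer}
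Let $\Lambda\ge\Lambda_0$ and $\delta\ge e^{-\Lambda}$. Let $p,p'$ be nets on the same nodes, and suppose that every rule of $p'$ gives each symbol probability at least $e^{-2\Lambda}$. Suppose that some weak net $g$, the \emph{intermediary}, satisfies
\[
\err_p(p_v,g_v;\delta)\le e^{-3\Lambda}\quad\text{and}\quad\err_{p'}(p'_v,g_v;\delta)\le e^{-\Lambda^3}\qquad\text{for all }v.
\]
Then any two weak rules $f,f'$ with $\err_{p'}(f,f';\delta)\le e^{-\Lambda^3}$ satisfy $\err_p(f,f';\Lambda^2\delta)\le e^{-\Lambda}$.
\end{lemma}

\begin{proof}
Let $\psi(x)=\TV(f(\cdot|x),f'(\cdot|x))$, so that $\sen(\psi)\le2c<1$. Apply Lemma~\ref{lem:repair} with $w_u=\partial_u\psi$.

Generate $X$ and $Y$ node by node. Draw $(X_v,\tilde Y_v)$ from an optimal coupling of $p_v(\cdot|X)$ and $p'_v(\cdot|Y)$, and let $D_v=\one\{X_v\ne\tilde Y_v\}$. Set $Y_v=X_v$ if $v\in T$, and $Y_v=\tilde Y_v$ otherwise. A \emph{repair} is a node $v\in T$ with $D_v=1$. Then $X\sim\mu_p$, and $X,Y$ differ exactly at the nodes $u\notin T$ with $D_u=1$. By \eqref{eq:sens}, condition \eqref{eq:drift} holds with
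\[
e_v=\TV(p_v(\cdot|X),g_v(\cdot|X))+\TV(p'_v(\cdot|Y),g_v(\cdot|Y))\le2 .
\]
Let $m=\lceil K_0(2\Lambda+2B_0+2)\rceil$ and $R_0=(1+|T|e^{2\Lambda})^m=e^{O(\Lambda^2)}$.

Consider an initial segment of the nodes. The probability that $Y=y$ on this segment, with set of repairs $I$, is at most $\prod_{u\notin I}p'_u(y_u|y)\le e^{2\Lambda|I|}\mu_{p'}(y)$. Summing over $I$, every event $E$ determined by the segment satisfies
\begin{equation}\label{eq:domination}
\PP(Y\in E\text{ and the segment contains at most $m$ repairs})\le R_0\,\mu_{p'}(E).
\end{equation}
Let $G=\sum_v\omega_v\one\{e_v>2\delta\text{ and at most $m$ repairs precede }v\}$. By the hypotheses and \eqref{eq:domination},
\[
\E G\le(B_0/\delta)\big(e^{-3\Lambda}+R_0e^{-\Lambda^3}\big)=O(e^{-2\Lambda}).
\]
So, outside an event of probability $O(e^{-2\Lambda})\le e^{-\Lambda}$, the following three statements hold:
\begin{enumerate}[label=(\roman*),nosep]
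\item $G\le1$;
\item the conclusion of Lemma~\ref{lem:repair}(b) holds with $\ell=2\Lambda$;
\item if there are at most $m$ repairs in total, then $\psi(Y)\le\delta$ (by \eqref{eq:domination}).
\end{enumerate}
Given these, we show by induction that $S_v\le m$ for all $v$. If the claim holds before $v$, then at most $m$ repairs precede $v$. Hence $\sum_{u\le v}\omega_ue_u\le2B_0+2G\le2B_0+2$, and (ii) gives $S_v\le m$. Finally, (iii) and \eqref{eq:sens} give $\psi(X)\le\psi(Y)+m\delta\le\Lambda^2\delta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:dictionary}: Construction of the Dictionary}\label{app:dictionary}

We first reduce the number of relevant nodes (Lemma~\ref{lem:junta}). We then cover all weak rules under one known law (Lemmas~\ref{lem:sampler} and~\ref{lem:cover}). Last, we build an approximation of the unknown net one node at a time and apply Lemma~\ref{lem:transfer}.

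\subsection{Reduction to Few Parents}

\begin{lemma}\label{lem:junta}
Let $(\Lambda,\delta)$ be admissible and let $p$ be a weak net. There is a weak net $\tilde p$ in which each rule depends on fewer than $e^{5\Lambda^2}$ nodes and $\err_p(p_v,\tilde p_v;\delta)\le e^{-3\Lambda}$ for all $v$.
\end{lemma}

\begin{proof}
Let $v$ have time $t$. We construct weak rules $f_t,\dots,f_0$ at $v$. The rule $f_k$ depends only on the nodes at times before $k$ and on a set $J_k$ of nodes at times at least $k$. Start with $f_t=p_v$ and $J_t=\emptyset$.

Given $f_k$, let $\beta=e^{-4\Lambda}/(|J_k|+1)$. Let $I$ consist of the nodes $u$ at time $k-1$ with $\partial_uf_k>\beta$, and let $I'$ consist of the other nodes at that time. Put $J_{k-1}=J_k\cup I$. Define $f_{k-1}$ by averaging $f_k$ over the nodes of $I'$, drawn independently from their rules in $p$, with all other arguments held fixed. By \eqref{eq:sens}, for $u\notin I'$,
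\[
\partial_uf_{k-1}\le\partial_uf_k+\sum_{u'\in I'}\partial_{u'}f_k\;\partial_up_{u'} .
\]
Thus $\sen(f_{k-1})\le\sen(f_k)$. Also $|I|\le1/\beta$, so $|J_{k-1}|+1\le e^{5\Lambda}(|J_k|+1)$.

Substitute a deterministic assignment for the arguments in $J_k$, and fix an output symbol. Under $\mu_p$, given $I$ and all nodes at times before $k-1$, the nodes of $I'$ are independent. Moreover $\sum_{u\in I'}(\partial_uf_k)^2\le\beta$. By McDiarmid's inequality, the probabilities that $f_k$ and $f_{k-1}$ give to the symbol differ by more than $\delta/(q\Lambda)$ with probability at most
\[
2\exp\Big(-\frac{2\delta^2}{q^2\Lambda^2\beta}\Big)\le2\exp\Big(-\frac{2e^{2\Lambda}(|J_k|+1)}{q^2\Lambda^2}\Big).
\]
A union bound over the at most $q^{|J_k|+1}$ assignments and symbols covers the assignment that actually occurs. It gives $\err_p(f_k,f_{k-1};\delta/\Lambda)\le e^{-4\Lambda}$. Since $t\le H\le\Lambda$, the rule $\tilde p_v=f_0$ has the required properties.
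\end{proof}

\subsection{Covering Weak Rules under a Known Law}

We need a version of correlated sampling with a short seed.

\begin{lemma}\label{lem:sampler}
Let $\delta\le1/\Lambda_0$, and let $\Sigma$ have at most $q$ symbols. There are a uniform seed $U$ with $\exp(O(\log^2(1/\delta)))$ possible values, and a map $\varphi$ sending a distribution $\pi$ on $\Sigma$ and a seed to a symbol, such that the law $[\pi]$ of $\varphi(\pi,U)$ satisfies
\[
\TV([\pi],\pi)\le\delta,\qquad\min_x[\pi](x)\ge\delta^2,\qquad\PP(\varphi(\pi,U)\ne\varphi(\pi',U))\le2\,\TV(\pi,\pi')+2\delta .
\]
\end{lemma}

\begin{proof}
Take independent uniform pairs $(x_j,y_j)\in\Sigma\times[0,1]$, and output the first $x_j$ with $y_j\le\pi(x_j)$. The output has law $\pi$. If $d=\TV(\pi,\pi')$, the first pair accepted by $\pi$ or $\pi'$ is accepted by both with probability $(1-d)/(1+d)\ge1-2d$.

Let $\ell=\lceil q\log(3/\delta)\rceil$ and $\ell'=\lceil3\ell/\delta\rceil$, and make three changes. Use only $\ell$ pairs, with a fixed output if none is accepted. Round each $y_j$ up to a multiple of $1/\ell'$. With probability $1/\ell'$, replace the output by a uniform symbol. For any fixed $\pi$, each change alters the output with probability at most $\delta/3$. The seed is now uniform on $(\Sigma\times[\ell'])^{\ell+1}$, and each symbol has probability at least $1/(q\ell')\ge\delta^2$.
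\end{proof}

For a net $g$, let $[g]$ be the net with rules $[g_v(\cdot|x)]$. It depends on $\delta$ but not on $\Lambda$.

\begin{lemma}\label{lem:cover}
Let $(\Lambda,\delta)$ be admissible, and let $g$ be a weak net on at most $e^\Lambda$ nodes. Consider weak rules at a further node that depend only on these nodes. There is a set of at most $\exp\exp(\Lambda^5/\delta)$ such rules that contains, for every such rule $f$, a rule $f'$ with $\err_{[g]}(f,f';\Lambda^2\delta)\le e^{-\Lambda}$.
\end{lemma}

\begin{proof}
Let $U=(U_v)$ be independent seeds, and define $X=X(U)$ by $X_v=\varphi(g_v(\cdot|X),U_v)$. Then $X\sim\mu_{[g]}$. Fix $f$, and let $T$ be the heavy set of Lemma~\ref{lem:repair} for $w_u=\partial_uf$. Put $m=\lceil3K_0(\Lambda+B_0)\rceil$ and $R_0=(1+qB_0/\delta)^m=e^{O(\Lambda^2)}$.

\textbf{Splitting according to the heavy nodes.} Given seeds $U'$ and an assignment $\xi$ to $T$, define $Y=Y(\xi,U')$ node by node. Let $\tilde Y_v=\varphi(g_v(\cdot|Y),U'_v)$. Set $Y_v=\xi_v$ for $v\in T$ and $Y_v=\tilde Y_v$ otherwise. A repair is a node $v\in T$ with $\tilde Y_v\ne\xi_v$. Define the vector-valued function
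\[
G_\xi(U')=f(\cdot|Y(\xi,U'))\;\one\{\text{there are at most $m$ repairs}\}.
\]
For fixed $U'$, the assignment $\xi$ is determined by the positions and values of its repairs. Hence
\begin{equation}\label{eq:list}
\sum_\xi\|G_\xi(U')\|_2^2\le R_0 .
\end{equation}
This is far smaller than the trivial bound $q^{|T|}$, which would lead to an exponent $\delta^{-2}$ in place of $\delta^{-1}$.

\textbf{Noise stability.} Obtain $U'$ from $U$ by redrawing each seed independently with probability $\delta$. Let $\mathsf NG(U)=\E[G(U')\mid U]$. Take $\xi=X_T(U)$ and $D_v=\one\{X_v\ne\tilde Y_v\}$. These variables are adapted to the seed pairs $(U_v,U'_v)$. By Lemma~\ref{lem:sampler}, they satisfy \eqref{eq:drift} with $e_v=3\delta$. By Lemma~\ref{lem:repair}, with probability at least $1-e^{-3\Lambda}$ there are at most $m$ repairs and $\|f(\cdot|X)-G_\xi(U')\|_1\le2m\delta$. By Markov's inequality, the conditional failure probability given $U$ is at most $e^{-\Lambda}\le\delta$, except on a set of $U$ of probability at most $e^{-2\Lambda}$. Off that set,
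\begin{equation}\label{eq:stable}
\big\|f(\cdot|X)-\mathsf NG_\xi(U)\big\|_1\le(2m+2)\delta\qquad\text{at }\xi=X_T(U).
\end{equation}

\textbf{Low-degree approximation.} In the Efron--Stein decomposition of functions of independent seeds, $\mathsf N$ multiplies the part of degree $j$ by $(1-\delta)^j$ \citep[Chapter 8]{odonnell2014}. Let $\Phi_\xi$ be the part of $\mathsf NG_\xi$ of degree at most $j_0=\lceil(\log R_0+5\Lambda)/\delta\rceil=O(\Lambda^2/\delta)$. By \eqref{eq:list},
\[
\sum_\xi\E\|\mathsf NG_\xi-\Phi_\xi\|_2^2\le e^{-5\Lambda},\qquad\sum_\xi\E\|\Phi_\xi\|_2^2\le R_0 .
\]
There are at most $e^\Lambda$ seeds, each with $e^{O(\Lambda^2)}$ values. So, for a given $T$, the tuple $(\Phi_\xi)$ lies in a ball of radius $\sqrt{R_0}$ in a Euclidean space of dimension
\[
D\le q^{|T|+1}\big(e^{O(\Lambda^2)}\big)^{j_0}=\exp\big(O(\Lambda^4/\delta)\big).
\]
By a volume argument, this ball can be partitioned into $e^{O(\Lambda^2D)}$ cells of squared diameter at most $e^{-5\Lambda}$.

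Classify the rules $f$ by the set $T$ and by the cell containing $(\Phi_\xi)$. There are at most $(e^\Lambda+1)^{B_0/\delta}$ choices of $T$, so there are at most $\exp\exp(\Lambda^5/\delta)$ classes. If $f,f'$ are in the same class, their functions satisfy $\sum_\xi\E\|\mathsf NG_\xi-\mathsf NG'_\xi\|_2^2\le9e^{-5\Lambda}$. Thus $\max_\xi\|\mathsf NG_\xi(U)-\mathsf NG'_\xi(U)\|_2\le\delta$, except with probability $9e^{-3\Lambda}$. Combining this with \eqref{eq:stable} for $f$ and $f'$ gives $\err_{[g]}(f,f';\Lambda^2\delta)\le e^{-\Lambda}$. It remains to pick one rule from each nonempty class.
\end{proof}

\subsection{Completing the Proof}

We define $\cG_v$ by the following procedure. Choose a set $A$ of at most $e^{\Lambda^4}$ nodes whose last element is $v$, and visit its nodes in order. At a node $u$, the rules already chosen at strictly earlier times form a weak net. Choose $g_u$ from the set that Lemma~\ref{lem:cover}, with parameters $(\Lambda^4,\delta)$, provides for that net. Let $\cG_v$ consist of all rules $g_v$ that can arise. Then
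\[
\log|\cG_v|\le e^{\Lambda^4}\Big(\log\big(n(H+1)+1\big)+\exp(\Lambda^{20}/\delta)\Big)\le\exp(\Lambda^{21}/\delta)\log(n+1).
\]

Now let $p$ be a weak net, and take $\tilde p$ from Lemma~\ref{lem:junta}. Let $A$ consist of $v$ and its ancestors in $\tilde p$, so that $|A|\le e^{5\Lambda^2H}\le e^{\Lambda^4}$. For $u\in A$, the weak rule $\tilde p_u$ depends only on nodes of $A$ at earlier times. The procedure can therefore choose $g_u$ with
\[
\err_{[g]}(\tilde p_u,g_u;\Lambda^8\delta)\le e^{-\Lambda^4}.
\]
Later choices do not affect this probability. Set $g_u=\tilde p_u$ for $u\notin A$, which does not affect it either.

Apply Lemma~\ref{lem:transfer} with parameters $(\Lambda,2\Lambda^8\delta)$ to $p$ and $p'=[g]$, with intermediary $\tilde p$ and rules $\tilde p_v,g_v$. Its hypotheses follow from Lemmas~\ref{lem:junta} and~\ref{lem:sampler} and the last display. We obtain $\err_p(\tilde p_v,g_v;2\Lambda^{10}\delta)\le e^{-\Lambda}$. One more use of Lemma~\ref{lem:junta} gives $\err_p(p_v,g_v;\Lambda^{11}\delta)\le2e^{-\Lambda}$. \qed

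\section{Proofs of Supporting Lemmas}\label{app:support}

\subsection{Proof of Lemma~\ref{lem:estimation}}

The dictionaries of the algorithm have $\log|\cG_v|\le\exp(\Lambda^{84}/\delta)\log(n+1)$, and the statistics \eqref{eq:test} lie in $[-2,2]$. By Hoeffding's inequality and a union bound, all their empirical means are within $\eta$ of their expectations, with probability at least $1-e^{-\Lambda}$. With probability at least $1-e^{-\Lambda}$, the data also contain every value of $z_i(t)$ that has probability at least $e^{-\Lambda}/q$, for all $i$ and $t<H$. Assume both events.

\textbf{The true model is eligible.} Write $g^*=g^M$. Apply Lemma~\ref{lem:transfer} with parameters $(6\Lambda,2\Lambda^{44}\delta)$ to $p$ and $p'=\bar p^M$, with intermediary $p$ and rules $p_v,g^*_v$. The rules of $\bar p^M$ are within $\delta$ of those of $p$ and give each symbol probability at least $\delta/q$. The remaining hypothesis follows from \eqref{eq:sketch}. We obtain
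\begin{equation}\label{eq:true}
\err_p(p_v,g^*_v;\delta_1)\le\eta .
\end{equation}
In the expectation of \eqref{eq:test}, we may replace $\one\{Z_v=x\}$ by $p_v(x|Z)$. By \eqref{eq:true}, $\E\,\Xi_{v,g^*_v,g',x}\le\eta$ for all $g'$ and $x$. So every $g_v^*$ is accepted, and the algorithm finds an eligible $\hat M$. Since $\hat M$ reproduces the observed rewards, the claim about rewards follows.

\textbf{Accepted rules are accurate.} Let $g\in\cG_v$ be accepted, and let $E_x=\{g(x|Z)-g^*_v(x|Z)>3\delta_1\}$. On $E_x$, outside the exceptional event of \eqref{eq:true}, we have $g(x|Z)-p_v(x|Z)-\delta_1\ge\delta_1$. Therefore
\[
3\eta\ge\E\,\Xi_{v,g,g^*_v,x}\ge\delta_1(\mu_p(E_x)-\eta)-2\eta,
\]
and $\mu_p(E_x)\le6\eta/\delta_1\le6e^{-5\Lambda}$. Outside $\bigcup_xE_x$, the rules $g$ and $g_v^*$ are within $3q\delta_1$ in total variation. With \eqref{eq:true}, this gives
\begin{equation}\label{eq:accepted}
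\err_p(p_v,g;4q\delta_1)\le e^{-3\Lambda}.
\end{equation}

\textbf{From the sketch to the model.} Apply Lemma~\ref{lem:transfer} with parameters $(\Lambda,4q\delta_1)$ to $p$ and $p'=\bar p^{\hat M}$, with intermediary $g^{\hat M}$ and rules $p_v^{\hat M},g_v^{\hat M}$. The hypothesis under $p$ is \eqref{eq:accepted}. The two hypotheses under $p'$ follow from \eqref{eq:sketch} for $\hat M$. We obtain $\err_p(p_v^{\hat M},g_v^{\hat M};4q\Lambda^2\delta_1)\le e^{-\Lambda}$. Combining this with \eqref{eq:accepted} proves the lemma, since $4q(\Lambda^2+1)\delta_1\le\Lambda^{50}\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:structure}}

Part (b), and the bound on mixed differences in part (c), adapt the regularity and second-order interaction estimates of \citet{zhang2023}.

\textbf{Part (a).} By \eqref{eq:sens}, $\partial_j(PV)\le\sum_iC_{ij}\,\partial_iV$, so $\sen(PV)\le c\,\sen(V)$. Changing $s_j$ changes each $F(s,\pi)$ by at most $\partial_jQ$, so $\partial_jV\le\partial_jQ$. Hence $\sen(V)\le\sen(Q)\le1+\gamma c\,\sen(V)$, and the claim follows.

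\textbf{Part (b).} Each factor $\zeta_i(\cdot|s)$ is optimal given the others. Therefore
\begin{equation}\label{eq:softmax}
\tau\log\zeta_i(a_i|s)=\E_{a_{-i}\sim\zeta_{-i}(\cdot|s)}Q(s,a_i,a_{-i})+\text{a term that does not depend on }a_i .
\end{equation}
It follows that $\zeta_i(a_i|s)\le e^{\partial_iQ/\tau}/|\cA_i|$. Multiply over $i$ and use (a).

\textbf{Part (c).} We first remove the additive part of $V$. Let $V_0(s)=\sum_i\tau\log\sum_{a_i}e^{r_i(s_i,a_i)/(n\tau)}$, and let $\pi^0_i(a_i|s_i)\propto e^{r_i(s_i,a_i)/(n\tau)}$. Then $W=V-V_0$ satisfies
\[
W(s)=\max_\pi\Big\{\gamma\,\E_{a\sim\pi}PV(s,a)-\tau\sum_i\KL\big(\pi_i\,\|\,\pi_i^0(\cdot|s_i)\big)\Big\}.
\]
Suppose that $s'$ differs from $s$ only at $j$. Take a maximizer for $s$ and replace its $j$th factor by $\pi^0_j(\cdot|s'_j)$. At $s'$, the new distribution has no larger penalty, and its first term is smaller by at most $\gamma\,\partial_j(PV)$. Thus $\partial_jW\le\gamma\,\partial_j(PV)$, and $\sen(W)\le\gamma cB$.

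Fix $s$ and drop it from $\zeta$. Let $d_i=\TV(\pi_i,\zeta_i)$. For $\lambda\in[0,1]$, let $\psi(\lambda)$ be the mean of $Q(s,\cdot)$ under $\prod_i((1-\lambda)\zeta_i+\lambda\pi_i)$. In $Q=r+\gamma PV_0+\gamma PW$, the first two terms are sums of functions of single actions, so they do not contribute to $\psi''$. The next states are independent. The law of the $i$th is affine in $\lambda$, and its derivative is a signed measure whose positive and negative parts have equal mass, at most $C_{ii}d_i\le cd_i$. A mixed second difference of $W$ in coordinates $i\ne j$ is at most $2\min\{\partial_iW,\partial_jW\}$ in absolute value. Hence
\begin{align*}
|\psi''(\lambda)|&\le\gamma c^2\sum_{i\ne j}2d_id_j\min\{\partial_iW,\partial_jW\}\le\gamma c^2\sum_{i\ne j}\big(d_i^2\,\partial_jW+d_j^2\,\partial_iW\big)\\
&\le2\gamma^2c^3B\sum_id_i^2\le2\tau_+\KL(\pi\|\zeta),
\end{align*}
where the last step applies Pinsker's inequality to each factor. By \eqref{eq:softmax},
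\[
\psi'(0)=\tau\sum_i\sum_{a_i}(\pi_i(a_i)-\zeta_i(a_i))\log\zeta_i(a_i)=-\tau\,\KL(\pi\|\zeta)-\tau\big(\Ent(\pi)-\Ent(\zeta)\big).
\]
Taylor's theorem now gives
\[
F(s,\pi)-V(s)=\psi(1)-\psi(0)+\tau\big(\Ent(\pi)-\Ent(\zeta)\big)\le-(\tau-\tau_+)\,\KL(\pi\|\zeta),
\]
which completes the proof. \qed

\end{document}
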